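\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\tX}{\tilde{X}}

\begin{document}
\title{Self Random Number Generation for Labeled Memoryless Sources: Optimum Size and a Dimension Law for Binary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self random number generation (SRNG), a source is stored in a finite memory and then regenerated with approximately its own distribution. We study SRNG with randomized mappings for memoryless sources on general alphabets. The $n$ regenerated samples must keep their joint distribution with labels that neither the encoder nor the decoder observes. The logarithm of the optimum memory size can then grow like $n\log n$.

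We first give a single-letter formula that is exact up to $o(n)$ for the Hellinger distance with common randomness. It requires an approximability condition, which holds whenever the label alphabet is finite and for nondegenerate Gaussian pairs. The formula determines the coefficient of $n\log n$ for every bounded $f$-divergence at every nontrivial error level, with or without common randomness.

Our main result evaluates this coefficient for binary labels. If the law of the posterior probability has a local dimension $\alpha$ almost everywhere, the coefficient is $\E[\alpha/(2(1+\alpha))]$, and scalar quantization attains it. For the Cantor distribution this is one quarter of the spectral dimension. For any finite label alphabet, the coefficient equals that of lossy coding for the hardest bounded decision problem at excess risk $n^{-1/2}$. It is $k/4$ if there are $k+1$ labels and the posterior has a density.
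\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} self random number generator compresses a source and then produces a sequence whose distribution is close to that of the source \cite[Sect.~2.6]{Han}. It does not have to reproduce the sequence it received. Han \cite{Han} showed that this freedom saves no rate when the mappings are deterministic and the variational distance must vanish. Nomura \cite{Nomura} extended the result to a class of $f$-divergences: the optimum SRNG rate at level $\Delta$ equals the fixed-length source coding rate at error probability $1-f^{-1}(\Delta)$. He then used it to bound the rate of lossy coding under a perception constraint.

These results concern countable alphabets, whereas the data for which perception matters are usually modeled as continuous. A decoder for a continuous source has to be randomized, since otherwise its output is singular with respect to the source. A randomized decoder, however, can ignore the memory and draw a fresh sample. What a fresh sample loses is its relation to other data. We therefore attach to each sample $X_i$ a \emph{label} $Y_i$, which the code cannot see, and require the output $\tX^n$ to satisfy
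\begin{equation}\label{eq:goal}
D_f(P_{X^nY^n}\|P_{\tX^nY^n})\le\Delta .
\end{equation}
We ask how much memory is needed so that a holder of the labels cannot reliably detect the compression. We also ask which source coding problem takes the place of lossless coding in Nomura's equivalence.

For finite alphabets, (\ref{eq:goal}) is the classical case of blind compression \cite{KI} and a special case of remote channel synthesis \cite{HG}. The optimum rate for vanishing error is the entropy of the posterior $S=P_{Y|X}(\cdot|X)$ \cite{KI}, and Kuroiwa \cite{Kuroiwa} has proved an exponential strong converse. Anshu, Leung and Touchette \cite{ALT} considered large finite alphabets with a fixed per-letter error $\varepsilon$. For two labels, they gave a scheme of rate about $2\log(1/\varepsilon)$, up to a doubly logarithmic term, and a source that needs about $\frac14\log(1/\varepsilon)$. For a continuous posterior the entropy is infinite, and these results do not determine how the memory grows with $n$.

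It is natural to expect the answer to be a multiple of the R\'enyi information dimension $d$ of $S$ \cite{Renyi}, as in high-resolution lossy coding \cite{KD} and analog compression \cite{WV}. Rounding $S$ to the statistical accuracy $n^{-1/2}$ takes about $\frac d2\log n$ nats per sample. A test based on the squared prediction error forces only the accuracy $n^{-1/4}$, that is, about $\frac d4\log n$ nats. We show that neither value is correct in general. For a binary label whose posterior has constant local dimension $d$, the optimum is
\[
\Bigl(\frac{d}{2(1+d)}+o(1)\Bigr)\log n\quad\text{nats per sample}
\]
for every bounded $f$-divergence and every nontrivial $\Delta$ (Theorem \ref{th:dim}). This follows from an explicit formula that holds for every memoryless source with a binary label. Under a logarithmic moment condition, that formula is accurate to a constant number of nats per sample (Theorem \ref{th:bin}).

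Two further results go beyond binary labels. Under condition A) below, Theorem \ref{th:gen} gives the optimum number of nats per sample up to $o(1)$ for the Hellinger distance with common randomness. For finite label alphabets, Theorem \ref{th:dual} identifies the equivalent source coding problem at the leading order. It is lossy coding for the hardest decision problem about the label, at excess risk $n^{-1/2}$.

The proof of Theorem \ref{th:gen} adapts the soft covering construction of \cite{Cuff,HG} and the change of measure method of \cite{TW}. The closest formula is \cite[Theorem 9]{Chen}, which treats unlabeled sources under a divergence budget proportional to $n$. Second-order accuracy of quantization is known for smooth densities in the comparison of experiments \cite{Carter}, and for mutual information in channel degrading \cite{KT}. To our knowledge, the dimension law and the matching converse for arbitrary block codes are new.

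Section II formulates the problem, and Section III proves a direct and a converse lemma. Section IV derives the general formula. Section V treats binary labels. Section VI gives the expression by decision problems and applies it to several labels and to Gaussian pairs. Section VII lists the remaining questions.

\section{Preliminaries}
Let $(X,Y)$ take values in standard Borel spaces $\cX$ and $\cY$, and let $(X^n,Y^n)$ consist of $n$ independent copies. Logarithms are natural. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ and $h(P,Q)^2=1-\int\sqrt{dP\,dQ}$. The function $h$ is a metric that does not increase under channels, and
\begin{equation}\label{eq:hell}
h^2\le\|P-Q\|\le\sqrt2\,h,\qquad h(P^n,Q^n)^2=1-(1-h^2)^n\le nh^2,
\end{equation}
where $h=h(P,Q)$. Moreover,
\begin{equation}\label{eq:box}
|dQ-dP|\le\tau\,dP\quad\text{implies}\quad h(P,Q)\le\tau/\sqrt2 .
\end{equation}

For distributions with densities $p$ and $q$, let $D_f(P\|Q)=\int_{q>0}qf(p/q)$. We always assume the following.
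\begin{description}
\item[F)] $f$ is convex, $f(1)=0$, $f(u)/u\to0$ as $u\to\infty$, and $0<\Delta<f(0)<\infty$, where $f(0)=\lim_{u\downarrow0}f(u)$.
\end{description}
Such an $f$ is nonincreasing. These are the functions of \cite{Nomura} with finite $f(0)$. Every bounded $f$-divergence takes this form after a multiple of $u-1$ is subtracted from $f$. Examples are the variational distance, the $E_\gamma$-divergence, and the Hellinger distance $f(u)=1-\sqrt u$, for which $D_f=h^2$.

\begin{definition}[Optimum SRNG size]
A code of size $M$ consists of stochastic mappings $\varphi_n:\cX^n\to\{1,\dots,M\}$ and $\psi_n:\{1,\dots,M\}\to\cX^n$. Its output is $\tX^n=\psi_n(\varphi_n(X^n))$. The least size of a code satisfying (\ref{eq:goal}) is denoted by $M_f(n,\Delta)$. We write $M^c_f(n,\Delta)$ when both mappings may also depend on a common random variable independent of $(X^n,Y^n)$. The subscript $H$ refers to the Hellinger distance.
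\end{definition}

\begin{definition}
For $t\ge0$, let
\[
\cR(t):=\inf\{I(X;\tX)\mid Y-X-\tX,\ h(P_{XY},P_{\tX Y})\le t\},
\]
where $\tX$ takes values in $\cX$. Set
\[
\underline\kappa:=\liminf_{t\downarrow0}\frac{\cR(t)}{2\log(1/t)},\qquad
\overline\kappa:=\limsup_{t\downarrow0}\frac{\cR(t)}{2\log(1/t)} .
\]
We write $\kappa$ when the two agree.
\end{definition}

The general formula needs one condition on the source.
\begin{description}
\item[A)] There is a constant $a$ such that, for all large $n$, some measurable map $u_n$ on $\cX$ with at most $n^a$ values satisfies $h(P_{XY},\hat P_{XY})\le1/n$, where $\hat P_{XY}:=P_X\,P_{Y|u_n(X)}$.
\end{description}

\begin{remark}\label{rem:A}
Let $\cY$ be finite. Put $s_y(x)=P_{Y|X}(y|x)$ and $S=s(X)$. Then A) holds for every $X$, with
\[
u_n(x)=\bigl(\lceil|\cY|n^2s_y(x)\rceil\bigr)_{y\in\cY}.
\]
Indeed, each coordinate of the posterior changes by at most $1/(|\cY|n^2)$, so $\|P_{XY}-\hat P_{XY}\|\le n^{-2}$. The set of zero coordinates does not change.

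Condition A) also holds for a Gaussian pair with a nonsingular joint covariance matrix. There we quantize each coordinate of $X$ with step $n^{-3}$ on $[-n,n]$ and use one more cell for all remaining points.
\end{remark}

\begin{remark}\label{rem:suff}
Suppose that each of $P_{XY}$ and $P_{X'Y}$ is obtained from the other by a channel on the first coordinate. Composing with these channels and using data processing shows that the two pairs have the same $M_f$, $M_f^c$ and $\cR$. In particular, $\hat P_{XY}$ is equivalent to the pair $(u_n(X),Y)$.

If instead a law $P$ is replaced by a law $P'$ with the same first marginal, the value of $h$ achieved by any fixed channel changes by at most $2h(P,P')$. This follows from the triangle inequality and data processing.
\end{remark}

\section{Fundamental Lemmas}
Throughout this section $|\cX|\le N$, while $\cY$ is arbitrary. Let $H_b$ be the binary entropy function, and put
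\[
\xi(\varepsilon):=2\varepsilon\log N+2H_b(\varepsilon),\qquad
\varepsilon_n:=\frac{2(\log N+2)^2}{\sqrt n}+e^{-n^{3/4}/2}.
\]
We use two facts about pairs whose first variable lies in a fixed set of at most $N$ elements. The first is
\begin{equation}\label{eq:cont}
\|P_{AB}-P_{A'B'}\|\le\varepsilon\le\tfrac12\quad\text{implies}\quad|I(A;B)-I(A';B')|\le\xi(\varepsilon).
\end{equation}
To see this, write the two laws as $(1-\varepsilon)\nu+\varepsilon\nu_i$, $i=1,2$. For such a mixture, each of $H(A)$ and $H(A|B)$ exceeds its average over the two components by an amount in $[0,H_b(\varepsilon)]$.

The second is the soft covering bound \cite{Hayashi}, \cite[Sect.~VII]{Cuff}. If $A_1,\dots,A_M$ are independent with law $P_A$, then for every $\gamma$
\[
\E\Bigl\|\frac1M\sum_{j}P_{B|A=A_j}-P_B\Bigr\|\le\Pr\{\imath(A;B)>\gamma\}+\tfrac12\sqrt{e^\gamma/M},
\]
where $\imath(A;B)=\log\frac1{P_A(A)}-\log\frac1{P_{A|B}(A|B)}$. Each of these two nonnegative terms exceeds $\log N+x$ with probability at most $e^{-x}$. Hence $\E\,\imath^2\le2(\log N+2)^2$. By Chebyshev's inequality, the expected distance for $n$ independent copies of $(A,B)$ is at most $\varepsilon_n$ whenever
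\begin{equation}\label{eq:soft}
\log M\ge nI(A;B)+2n^{3/4}.
\end{equation}

\begin{lemma}\label{lem:dir}
Let $U$ be the output of a channel $K:\cX\to\cX$ with input $X$, and suppose that $h(P_{XY},P_{UY})\le t\le1/4$.
\begin{enumerate}
\item If $\log M\ge nI(X;U)+2n^{3/4}$, some code of size $M$ with common randomness satisfies $\|P_{\tX^nY^n}-P_{UY}^n\|\le\varepsilon_n$.
\item If $\log M\ge nI(X;U)+2n\xi(2t)+2n^{3/4}$, some code of size $M$ without common randomness satisfies $\|P_{\tX^nY^n}-Q^n\|\le2\varepsilon_n$ for a law $Q$ with $h(P_{XY},Q)\le2t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw codewords ${\bf u}_1,\dots,{\bf u}_M$ independently from $P_U^n$. Given the codebook, consider an ideal system in which $J$ is uniform, $X^n$ is drawn from $P^n_{X|U}(\cdot|{\bf u}_J)$, and $Y^n$ is drawn from $P^n_{Y|X}(\cdot|X^n)$. Let the actual encoder use the ideal conditional law of $J$ given $X^n$. For any decoder, the variational distance between the actual and ideal systems equals that between their $X^n$-marginals. By (\ref{eq:soft}), its expectation is at most $\varepsilon_n$.

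For 1), use the codebook as common randomness and output ${\bf u}_J$. In the ideal system, averaged over the codebook, $({\bf u}_J,Y^n)$ has law $P_{UY}^n$.

For 2), let $U'$ be the output of a second use of $K$, with input $U$, and set $Q=P_{U'Y}$. Data processing gives $h(P_{UY},Q)\le t$, and hence $h(P_{XY},Q)\le2t$. By (\ref{eq:hell}), both $\|P_{UU'}-P_{XU}\|$ and $\|P_{UY}-P_{U'Y}\|$ are at most $2t$. Since $Y-U-U'$, (\ref{eq:cont}) yields
\[
I(U;U',Y)=I(U;U')+I(U;Y)-I(U';Y)\le I(X;U)+2\xi(2t).
\]
Let the decoder pass ${\bf u}_J$ through $K^n$. In the ideal system, $(\tX^n,Y^n)$ is then the output of $P^n_{U'Y|U}$ with input ${\bf u}_J$. By (\ref{eq:soft}), the expected distance of its law from $Q^n$ is at most $\varepsilon_n$. Fix a codebook for which the two distances sum to at most $2\varepsilon_n$.
\end{IEEEproof}

The second use of $K$ is analogous to the doubling of distortion in perceptual coding \cite{BM}. For the converse, define
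\[
t_n(\Delta):=\sqrt{1-(1-\Delta)^{1/n}}\ \sim\ \sqrt{\frac1n\log\frac1{1-\Delta}}\qquad(0<\Delta<1).
\]

\begin{lemma}\label{lem:con}
Let $b=-2\log(1-\Delta)$ and $n\ge2b$. If a code of size $M$, possibly with common randomness, satisfies $h(P_{XY}^n,P_{\tX^nY^n})^2\le\Delta$, then
\[
\cR(t_n(\Delta))\le\frac{\log M+b}{n}+\xi\Bigl(\sqrt{b/(2n)}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $Q$ be the law of $(X^n,\tX^n,Y^n)$, and write $W=P_{Y|X}$. Let $p$ and $q$ be densities of $P_{XY}^n$ and $Q_{\tX^nY^n}$, so that $F:=\int\sqrt{pq}\ge1-\Delta$. Define $Q'$ by
\[
dQ'/dQ=F^{-1}\sqrt{p/q}\,(\tX^n,Y^n).
\]
Its $(\tX^n,Y^n)$-marginal has density $\sqrt{pq}/F$, under which $\log(p/q)$ is integrable. Therefore
\begin{equation}\label{eq:tilt}
D(Q'\|Q)+D(Q'_{\tX^nY^n}\|P_{XY}^n)=-2\log F\le b .
\end{equation}

Let $\pi$ be the average over $i$ of the laws of $(X_i,\tX_i,Y_i)$ under $Q'$. Let $K=\pi_{\tX|X}$, defined arbitrarily where $\pi_X$ vanishes, and let $\pi^*=P_XKW$. Relative entropy is convex, and it is superadditive with respect to a product measure. Together with the chain rule, this gives
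\begin{align*}
D(Q'\|Q)&\ge D(Q'_{X^n}\|P_X^n)+D(Q'_{Y^n|X^n\tX^n}\|W^n|Q'_{X^n\tX^n})\\
&\ge nD(\pi_X\|P_X)+nD(\pi_{Y|X\tX}\|W|\pi_{X\tX})=nD(\pi\|\pi^*).
\end{align*}
Similarly, $D(Q'_{\tX^nY^n}\|P^n_{XY})\ge nD(\pi_{\tX Y}\|P_{XY})$. From (\ref{eq:tilt}) and Jensen's inequality,
\[
\frac bn\ge D(\pi_{\tX Y}\|\pi^*_{\tX Y})+D(\pi_{\tX Y}\|P_{XY})\ge-2\log\bigl(1-h(P_{XY},\pi^*_{\tX Y})^2\bigr).
\]
Thus $K$ is admissible for $\cR(t_n(\Delta))$. Also $\|\pi-\pi^*\|\le\sqrt{b/(2n)}$ by Pinsker's inequality.

Finally, let $\sigma$ be the law of the decoder output when the index is uniform and independent of the common randomness. Then $Q_{X^n\tX^n}\le M\,P_X^n\times\sigma$. Consequently,
\[
\log M+b\ge D(Q'_{X^n\tX^n}\|P_X^n\times\sigma)\ge D(Q'_{X^n|\tX^n}\|P_X^n|Q'_{\tX^n})\ge nI_\pi(X;\tX).
\]
By (\ref{eq:cont}), replacing $\pi$ with $\pi^*$ changes the mutual information by at most $\xi(\sqrt{b/(2n)})$.
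\end{IEEEproof}

\section{Optimum SRNG Size}
\subsection{General formula}
\begin{theorem}\label{th:gen}
Assume A). For $0<\Delta<1$ and $t_n=t_n(\Delta)$,
\begin{gather}
\frac1n\log M_H^c(n,\Delta)=\cR(t_n)+o(1),\label{eq:main1}\\
\cR(t_n)-o(1)\le\frac1n\log M_H(n,\Delta)\le\cR(t_n/2)+o(1).\label{eq:main2}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Let $\hat\cR$ be the function $\cR$ of the pair $(u_n(X),Y)$, and let $N=n^a$. By Remark \ref{rem:suff},
\begin{equation}\label{eq:disc}
\hat\cR(t+2/n)\le\cR(t)\le\hat\cR(t-2/n)\qquad(t\ge2/n).
\end{equation}
By the same remark and (\ref{eq:hell}), a code for either pair gives a code of the same size for the other, and $h^2$ increases by at most $4/\sqrt n$.

Both $h^2$ and the mutual information are convex in the channel. Mixing a channel with the identity, with weight $2\gamma$ on the identity, therefore shows that
\[
\hat\cR((1-\gamma)t)\le\hat\cR(t)+2\gamma\log N\qquad(0\le\gamma\le1/2).
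\]
In view of (\ref{eq:disc}), whenever $t$ is of order $n^{-1/2}$ and $t'/t=1+O(n^{-1/5})$,
\begin{equation}\label{eq:stable}
\hat\cR(t')=\cR(t)+o(1).
\end{equation}
Note also that $t_n(\Delta+\delta)/t_n(\Delta)=1+O(|\delta|)$ as $\delta\to0$, uniformly in $n$.

(Direct Part:) Let $t'=t_n(\Delta-n^{-1/5})$. Apply part 1) of Lemma \ref{lem:dir} to a channel attaining $\hat\cR(t')$. The product law in that lemma has $h^2\le\Delta-n^{-1/5}$. The law produced by the code is within $\sqrt{2\varepsilon_n}=O(n^{-1/4}\log n)$ of it in the metric $h$. For large $n$, the code thus achieves $h^2\le\Delta$ on the original source. Now (\ref{eq:stable}) gives the upper bound in (\ref{eq:main1}). Part 2) of the lemma, applied at $t'/2$, gives the upper bound in (\ref{eq:main2}), since $\xi(t')=o(1)$.

(Converse Part:) Transfer an optimum code to the pair $(u_n(X),Y)$. Apply Lemma \ref{lem:con} at level $\Delta+4/\sqrt n$, and then (\ref{eq:stable}). This gives both lower bounds.
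\end{IEEEproof}

\subsection{Other divergences}
\begin{corollary}\label{cor:f}
Assume F) and A). There are $c_1,c_2>0$, depending only on $f$ and $\Delta$, such that
\[
\cR\Bigl(\frac{c_1}{\sqrt n}\Bigr)-o(1)\le\frac1n\log M_f^c(n,\Delta)\le\frac1n\log M_f(n,\Delta)\le\cR\Bigl(\frac{c_2}{\sqrt n}\Bigr)+o(1).
\]
Hence the lower and upper limits of $\log M_f(n,\Delta)/(n\log n)$ are $\underline\kappa$ and $\overline\kappa$. The same holds for $M_f^c$.
\end{corollary}
\begin{IEEEproof}
Since $f(u)\le f(0)(1-u)^+$, we have $D_f\le f(0)\|P-Q\|\le\sqrt2f(0)h$.

In the other direction, the event $E=\{p<q\}$ satisfies $P(E)+Q(E^c)\le1-h^2$. By data processing,
\[
D_f(P\|Q)\ge Q(E)f\Bigl(\frac{P(E)}{Q(E)}\Bigr)+Q(E^c)f\Bigl(\frac{P(E^c)}{Q(E^c)}\Bigr).
\]
By F), the right side tends to $f(0)$ as $h\to1$. Thus $D_f\le\Delta$ implies $h^2\le\Delta'$ for some $\Delta'<1$ depending only on $f$ and $\Delta$.

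Theorem \ref{th:gen} now gives the inequalities. The statement on limits follows from the monotonicity of $\cR$.
\end{IEEEproof}

\section{Application to Binary Labels}
In this section $\cY=\{0,1\}$, and $S$ denotes the scalar $\Pr\{Y=1|X\}$. Let $\mu$ be its law and $q:(0,1)\to[0,1]$ its quantile function. By randomizing inside the atoms of $\mu$, we obtain from $S$ a uniform variable $V$ on $(0,1)$ with $S=q(V)$. Since $S$ is sufficient for $Y$, Remark \ref{rem:suff} allows us to take $V$ as the source.

\subsection{An explicit formula}
For an interval $J\subset(0,1)$, let $q_J$ be the mean of $q$ on $J$, and define
\[
\Gamma(J):=\frac12\int_J|q(v)-q_J|\,dv .
\]
This is the largest vertical distance between the convex function $\Lambda(v)=\int_0^vq$ and its chord over $J$. It is monotone under inclusion and continuous in the endpoints of $J$. The triangle inequality gives
\begin{equation}\label{eq:gap}
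\Gamma(J)\le\int_J|q(v)-s|\,dv\qquad\text{for every real }s.
\end{equation}

To \emph{cut $J$ at level $t$} means to divide it from the left into consecutive cells, each as long as possible subject to $\Gamma\le t$. All cells except possibly the last have $\Gamma=t$. Applying (\ref{eq:gap}) to each cell with $s=q_J$ shows that
\begin{equation}\label{eq:count}
\text{the number of cells is at most }2\Gamma(J)/t+1 .
\end{equation}
Cut $(0,1)$ at level $t\le1$, and let $U_t$ be the index of the cell containing $V$. It takes at most $2/t$ values. Finally, put
\[
\lambda_n:=\E\Bigl[{\bf 1}\{n^{-2}<S<1-n^{-2}\}\log\frac1{S(1-S)}\Bigr].
\]
By dominated convergence, $\lambda_n=o(\log n)$ for every source. The sequence is bounded if $\log\frac1{S(1-S)}$ is integrable on $\{0<S<1\}$.

\begin{theorem}\label{th:bin}
Assume F). There is a constant $C$, depending only on $f$ and $\Delta$, such that for every source with a binary label and all large $n$,
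\[
H(U_{1/\sqrt n})-C\le\frac1n\log M_f^c(n,\Delta)\le\frac1n\log M_f(n,\Delta)\le H(U_{1/\sqrt n})+C(1+\lambda_n).
\]
The upper bound is attained by a scalar quantizer of $V$, a fixed-length code for the quantizer outputs, and a memoryless randomized decoder. The encoder is deterministic if $\mu$ has no atoms.
\end{theorem}
\begin{IEEEproof}
Write $t=n^{-1/2}$ and $U=U_t$.

(Converse Part:) Consider a channel $V\to\tilde V$ with $h(P_{VY},P_{\tilde VY})\le c_1t$. The function $g(v,y)=\Lambda(v)-yv$ takes values in $[-1,1]$. Hence
\[
2\sqrt2c_1t\ge\E g(\tilde V,Y)-\E g(V,Y)=\E\bigl[\Lambda(\tilde V)-\Lambda(V)-q(V)(\tilde V-V)\bigr].
\]
Since $q$ is nondecreasing, the expression in brackets is the integral of $|q(v)-q(V)|$ over the interval between $V$ and $\tilde V$.

Let $\tilde U$ be the index of the cell containing $\tilde V$. By (\ref{eq:gap}), each cell with index strictly between $U$ and $\tilde U$ contributes at least $t$ to this integral. Therefore
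\[
\E|U-\tilde U|\le1+2\sqrt2c_1 .
\]
An integer variable with bounded absolute mean has bounded entropy, so
\[
I(V;\tilde V)\ge H(U)-H(U-\tilde U)\ge H(U)-O(1).
\]
Corollary \ref{cor:f} gives the lower bound.

(Direct Part:) Choose $c,\varepsilon\in(0,1)$ with $f(0)(\sqrt2c+\varepsilon)\le\Delta$, and let $\tau=ct$. We refine $U$ until it suffices to simulate exactly a source whose posterior is slightly less spread out than $S$.

\emph{Step 1: Truncation.} Let $q_0$ equal $0$ where $q\le t^4$, equal $1$ where $q\ge1-t^4$, and equal $q$ elsewhere. Let $P_0$ be the law of $(V,Y)$ when the posterior is $q_0$, and let $\Lambda_0(v)=\int_0^vq_0$. Then $h(P_{VY},P_0)\le t^2$. From now on $\Gamma$ is computed with $q_0$. Every cell of $U$ has $\Gamma\le t+t^4\le2t$. Define
\[
w=q_0(1-q_0),\quad z_1(v)=\int_0^vw,\quad z_2(v)=\int_v^1w,\quad\omega=\min\{z_1,z_2\}.
\]
Up to endpoints, $\{w>0\}$ and $\{\omega>0\}$ are the same interval $I$, possibly empty. On $I$ we have
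\[
\log(1/z_i)\le2w/\sqrt{z_i}+2\log(1/w),
\]
and $\int_Iw/\sqrt{z_i}=2(\int w)^{1/2}\le1$. Since $z_1,z_2\le1$, it follows that
\begin{equation}\label{eq:omega}
\int_I\log(1/\omega)\le4+4\lambda_n .
\end{equation}

\emph{Step 2: The quantizer.} Let $j(v)=\lceil\log_2(1/\omega(v))\rceil$ on $I$, and $j(v)=0$ elsewhere. Since $\omega$ is unimodal, each level set of $j$ consists of at most two intervals. Intersect each such interval with each cell of $U$, and cut the intersection at level $\tau2^{-j}$. By (\ref{eq:count}), it splits into at most $2^{j+2}/c+1$ pieces.

The piece containing $V$ is specified by $(U,T)$, where $T$ records $j(V)$, the choice of interval, and the number of the piece. We have $H(j(V))\le(1+\E j(V))\log2$. Thus (\ref{eq:omega}) gives
\begin{equation}\label{eq:HT}
H(T)=O(1+\lambda_n),
\end{equation}
with a constant depending only on $c$.

Let $\bar q(v)$ be the mean of $q_0$ over the piece containing $v$. It is nondecreasing, and $\bar\Lambda(v)=\int_0^v\bar q$ is the chord of $\Lambda_0$ on each piece. On $I$ we have $2^{-j}\le\omega$, and on each piece outside $I$ the function $q_0$ is constant. Consequently,
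\begin{equation}\label{eq:chord}
\bar\Lambda\le\Lambda_0+\tau\omega\qquad\text{on }[0,1].
\end{equation}

\emph{Step 3: The target posterior.} The functions $q_0-\tau w$ and $q_0+\tau w$ are nondecreasing with values in $[0,1]$. For $m\in[0,1]$, let $q_1(v)$ be the point nearest to $m$ in the interval
\[
[\,q_0(v)-\tau w(v),\ q_0(v)+\tau w(v)\,].
\]
Then $q_1$ is nondecreasing. By the intermediate value theorem we can choose $m$ so that $\int q_1=\int q_0$. Put $\Lambda_1(v)=\int_0^vq_1$.

There are $v_1\le v_2$ such that $q_1=q_0+\tau w$ on $(0,v_1)$, $q_1=m$ on $(v_1,v_2)$, and $q_1=q_0-\tau w$ on $(v_2,1)$. Thus $\Lambda_1-\Lambda_0$ equals $\tau z_1$ on $[0,v_1]$ and $\tau z_2$ on $[v_2,1]$. By (\ref{eq:chord}), $\Lambda_1\ge\bar\Lambda$ on these two intervals. On $[v_1,v_2]$ the function $\Lambda_1$ is affine and $\bar\Lambda$ is convex, so the inequality holds there too. Hence
\begin{equation}\label{eq:cx}
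\Lambda_1\ge\bar\Lambda\ \text{ on }[0,1],\qquad\Lambda_1(1)=\bar\Lambda(1).
\end{equation}

\emph{Step 4: The decoder.} Condition (\ref{eq:cx}) says that $q_1(V)$ is smaller than $\bar q(V)$ in the convex order \cite[Sect.~3.A]{SS}. By Strassen's theorem \cite{Strassen}, two integrable laws in convex order admit a martingale coupling. There is therefore a pair $(\tilde V,B)$ such that $\tilde V$ is uniform, $B$ has the law of $\bar q(V)$, and $\E[B|\tilde V]=q_1(\tilde V)$.

Given $(U,T)$, the decoder computes $B=\bar q(V)$ and draws $\tilde V$ from its conditional law given $B$. Under $P_0$ we have $\Pr\{Y=1|B\}=B$, and so
\[
\Pr\{Y=1|\tilde V\}=\E[B|\tilde V]=q_1(\tilde V).
\]
Since $|q_1-q_0|\le\tau q_0(1-q_0)$, (\ref{eq:box}) shows that this channel achieves $h\le\tau/\sqrt2$ for $P_0$. For the original source it achieves $h\le\tau/\sqrt2+2t^2\le\tau$ when $n$ is large. By (\ref{eq:hell}), its $n$-fold use gives variational distance at most $\sqrt2c$.

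It remains to store the $n$ values of $(U,T)$. The self-information of $U$ has second moment $O(\log^2n)$. By Chebyshev's inequality, $n(H(U)+1)$ nats describe $U^n$ with vanishing error probability. By Markov's inequality, $2nH(T)/\varepsilon$ nats describe $T^n$ with error probability at most $\varepsilon/2$. For large $n$ the total variational distance is at most $\sqrt2c+\varepsilon$, so (\ref{eq:goal}) holds. The bound on the size follows from (\ref{eq:HT}).
\end{IEEEproof}

\subsection{The dimension law}
The local dimension of $\mu$ at $s$ is
\[
\alpha(s):=\lim_{r\downarrow0}\frac{\log\mu([s-r,s+r])}{\log r}.
\]

\begin{theorem}\label{th:dim}
Assume F), let the label be binary, and suppose that $\alpha(s)$ exists and is finite for $\mu$-almost every $s$. Then
\[
\lim_{n\to\infty}\frac{\log M_f(n,\Delta)}{n\log n}=\lim_{n\to\infty}\frac{\log M^c_f(n,\Delta)}{n\log n}=\E\left[\frac{\alpha(S)}{2(1+\alpha(S))}\right].
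\]
\end{theorem}
\begin{IEEEproof}
Write the length of the cell of $U_t$ containing $V$ as $t^{L_t}$, so that $H(U_t)=\E[L_t]\log(1/t)$. There are at most $2/t$ cells, so $\Pr\{L_t>1+x\}\le2t^x$. Hence the variables $L_t$ with $t\le1/2$ are uniformly integrable. By Theorem \ref{th:bin}, it suffices to prove that $L_t\to\alpha(S)/(1+\alpha(S))$ in probability.

Fix $\beta,\delta>0$. Put $\theta=\beta/(1+\beta)$ and $r=t^{1/(1+\beta)}$, so that $r^\beta=t/r=t^\theta$. Define
\[
E_t:=\{s\mid\mu([s-r,s+r])\ge t^\theta\}.
\]
If $\alpha(s)<\beta$, then $s\in E_t$ for all small $t$. If $\alpha(s)>\beta$, then $s\notin E_t$ for all small $t$.

A maximal subset of $E_t$ with mutual distances greater than $2r$ has at most $t^{-\theta}$ points. The closed intervals of radius $2r$ around these points cover $E_t$. The preimage under $q$ of each of them is an interval, and it meets at most two cells that it does not contain. By (\ref{eq:gap}), a cell $J$ contained in one of these preimages satisfies $t\le2r|J|$, unless it is the last cell. There are thus at most $2t^{-\theta}+1$ such cells in total. So $q^{-1}(E_t)$ meets at most $5t^{-\theta}$ cells, which gives
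\begin{equation}\label{eq:up}
\Pr\{S\in E_t,\ L_t>\theta+\delta\}\le5t^\delta .
\end{equation}

Next, let $J$ be any cell. By Markov's inequality, the part of $J$ where $|q-q_J|>r/2$ has length at most $4t/r=4t^\theta$. If the remaining part contains a point $v$ with $q(v)\notin E_t$, then its length is at most $\mu([q(v)-r,q(v)+r])<t^\theta$. In either case, $\Pr\{V\in J,\ S\notin E_t\}\le5t^\theta$. At most $t^{-\theta+\delta}$ cells are longer than $t^{\theta-\delta}$. Therefore
\begin{equation}\label{eq:low}
\Pr\{S\notin E_t,\ L_t<\theta-\delta\}\le5t^\delta .
\end{equation}

By (\ref{eq:up}) and (\ref{eq:low}), the probabilities of $\{\alpha(S)<\beta,\,L_t>\theta+\delta\}$ and $\{\alpha(S)>\beta,\,L_t<\theta-\delta\}$ tend to zero. Letting $\theta$ range over arbitrarily fine finite grids in $(0,1)$, and using $L_t\ge0$, proves the convergence.
\end{IEEEproof}

\subsection{Examples}
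\subsubsection{Atoms and a density}
Let $\mu$ be a mixture of a discrete law and an absolutely continuous law, with weight $d$ on the latter. Then $\alpha(S)=1$ with probability $d$, and $\alpha(S)=0$ otherwise. Hence $\kappa=d/4$. No smoothness of the density is needed.

\subsubsection{A logistic model}
Let $X=(Z_1,Z_2,\dots)$ consist of independent uniform signs, and let
\[
\log\frac{S}{1-S}=\sum_{j\ge1}\gamma^jZ_j,\qquad0<\gamma\le\tfrac12 .
\]
The sum has a Cantor-type law, which is uniform when $\gamma=1/2$. Thus $\alpha$ is the constant $d=\log2/\log(1/\gamma)$, and
\[
\kappa=\frac{\log2}{2\log(2/\gamma)} .
\]
For $\gamma=1/3$ we get $\kappa\approx0.193$, while $d/4\approx0.158$ and $d/2\approx0.315$.

\begin{remark}
In both examples the information dimension of $S$ is $d$. It follows that the information dimension does not determine $\kappa$.

The exponent in the second example is known in spectral theory. For the Cantor measure $\mu$, the number of eigenvalues below $x$ of the operator $-\frac{d}{d\mu}\frac{d}{ds}$ is of order $x^{\log2/\log6}$ \cite{MR}. Twice this exponent is called the spectral dimension, and $\kappa$ is one quarter of it.
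\end{remark}

\section{Alternative Expression Using Decision Problems}
\subsection{Equivalence with lossy coding}
Let $\cY=\{0,\dots,k\}$, and let $S=s(X)$ again be the posterior vector. A \emph{decision problem} is a loss $\ell:{\cal A}\times\cY\to[0,1]$ with a finite action set ${\cal A}$. Let $\ell^*$ be its Bayes risk given $X$. Define
\[
R_\ell(t):=\inf\{I(X;A)\mid Y-X-A,\ \E\ell(A,Y)\le\ell^*+t\},\qquad R^*(t):=\sup_\ell R_\ell(t).
\]
Thus $R_\ell$ is the remote rate distortion function at excess risk $t$.

Le Cam's randomization criterion \cite{LeCam} relates excess risks to the variational distance. Used directly, it would give a channel with variational distance $t$, which guarantees only $h\le\sqrt t$. The next proof shows that $h=O(t)$ can be reached at no cost in the leading order.

\begin{theorem}\label{th:dual}
For every source with a finite label alphabet,
\[
\underline\kappa=\liminf_{n\to\infty}\frac{R^*(n^{-1/2})}{\log n},\qquad\overline\kappa=\limsup_{n\to\infty}\frac{R^*(n^{-1/2})}{\log n}.
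\]
\end{theorem}
\begin{IEEEproof}
(Converse Part:) If $\tX$ is admissible for $\cR(t)$, applying the Bayes rule of $\ell$ to $\tX$ gives excess risk at most $\sqrt2t$. Hence $R^*(\sqrt2t)\le\cR(t)$.

(Direct Part:) First let $|\cX|\le N$. Fix $\eta,\tau\in(0,1)$. Let $\beta(\eta)$ be the probability that some coordinate of $S$ lies in $(0,\eta)$. We claim that
\begin{equation}\label{eq:claim}
\cR(\tau)\le R:=R^*(2^{-k-2}\eta^2\tau)+(\eta+\beta(\eta))\log N+(k+1)\log2 .
\end{equation}

Consider the channels with $I(X;\tX)\le R$ for which $s(\tX)$ and $s(X)$ have the same support almost surely. They form a convex compact set. The set is nonempty, because we may resample $X$ given the support of $s(X)$. If one of these channels satisfies $|P_{\tX Y}-P_{XY}|\le\tau P_{XY}$ pointwise, then (\ref{eq:claim}) follows from (\ref{eq:box}).

Suppose that none does. The separation theorem then gives a function $g$ such that
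\begin{equation}\label{eq:sep}
\E g(\tX,Y)>\E g(X,Y)+\tau\E|g(X,Y)|
\end{equation}
for all these channels. All the laws involved vanish outside the support of $P_{XY}$. We may therefore set $g=0$ there and normalize $\E|g(X,Y)|=1$.

Call $x$ \emph{good} if no coordinate of $s(x)$ lies in $(0,\eta)$ and $\sum_ys_y(x)|g(x,y)|\le1/\eta$. For good $x$ we have $|g(x,y)|\le\eta^{-2}$ for all $y$. The other letters have total probability at most $\eta+\beta(\eta)$. Divide the good letters into classes $G_1,\dots,G_m$ according to the support of $s(x)$, so that $m<2^{k+1}$. If $m=0$, then $R\ge\log N$ and the identity channel contradicts (\ref{eq:sep}). Otherwise, define
\[
{\cal A}=G_1\times\dots\times G_m,\qquad\ell(a,y)=\frac12+\frac{\eta^2}{2m}\sum_{j=1}^mg(a_j,y).
\]
The excess risk of a random action $A=(A_1,\dots,A_m)$ is $\frac{\eta^2}{2m}\sum_j\E r_j(X,A_j)$, where
\[
r_j(x,x'):=\sum_ys_y(x)g(x',y)-\min_{x''\in G_j}\sum_ys_y(x)g(x'',y)\ge0\qquad(x'\in G_j).
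\]
So there is an $A$ with $I(X;A)\le R^*(2^{-k-2}\eta^2\tau)$ and $\sum_j\E r_j(X,A_j)\le\tau$.

Set $\tX=A_j$ if $X\in G_j$, and $\tX=X$ if $X$ is not good. When $X\in G_j$, the letter $X$ is itself a candidate in the minimum defining $r_j$. Hence
\[
\E g(\tX,Y)-\E g(X,Y)\le\sum_j\E r_j(X,A_j)\le\tau .
\]
Let $T$ be the class of $X$ if $X$ is good, and $X$ itself otherwise. Then $\tX$ is a function of $(A,T)$, so
\[
I(X;\tX)\le I(X;A)+H(T)\le R .
\]
This channel preserves the support of the posterior, so it contradicts (\ref{eq:sep}). This proves (\ref{eq:claim}).

For general $\cX$, apply (\ref{eq:claim}) with $\tau=n^{-1/2}$ to the pair $(u_n(X),Y)$ of Remark \ref{rem:A}. The passage from $P_{XY}$ to $\hat P_{XY}$ changes excess risks by at most $2n^{-2}$. Moreover, $\hat P_{XY}$ and $(u_n(X),Y)$ have the same $R^*$, by the argument of Remark \ref{rem:suff}. With (\ref{eq:disc}), we obtain for large $n$
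\[
\cR(2n^{-1/2})\le R^*(2^{-k-3}\eta^2n^{-1/2})+a(\eta+\beta(2\eta))\log n+(k+1)\log2 ,
\]
where $\beta$ now refers to the original source. Divide by $\log n$ and let $n\to\infty$. By monotonicity, constant factors in the arguments affect neither the lower nor the upper limit. Finally let $\eta\downarrow0$, so that $\beta(2\eta)\to0$.
\end{IEEEproof}

\subsection{Particular sources}
Let $[S]_r=\lfloor S/r\rfloor$, taken coordinatewise. The information dimensions $\underline d$ and $\overline d$ are the lower and upper limits of $H([S]_r)/\log(1/r)$ as $r\downarrow0$.

\begin{corollary}\label{cor:multi}
For every source with $k+1$ labels,
\[
\underline d/4\le\underline\kappa\le\overline\kappa\le\min\{\overline d/2,\ k/4\}.
\]
In particular, $\kappa=k/4$ if $S$ has a density on the simplex.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{th:dual}, it is enough to show that
\begin{equation}\label{eq:three}
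H([S]_{\sqrt t})-O(1)\le R^*(t)\le\min\Bigl\{H([S]_{t/(k+1)}),\ \frac k2\log\frac1t+O(1)\Bigr\},
\end{equation}
where the constants depend only on $k$.

For the lower bound, let ${\cal A}$ be a finite $\sqrt t$-net of the simplex. Let $\ell(a,y)=\frac12|a-e_y|^2$, where $e_y$ is the $y$th unit vector. Excess risk at most $t$ implies $\E|A-S|^2\le3t$. The integer vector $[S]_{\sqrt t}-[A]_{\sqrt t}$ then has bounded second moment, and hence bounded entropy. Thus $I(X;A)\ge H([S]_{\sqrt t})-O(1)$.

For the upper bounds, fix $\ell$ and a Bayes rule $a^*(s)$. Put $p_y(s)=\ell(a^*(s),0)-\ell(a^*(s),y)$. The excess loss of $a^*(s')$ at $s$ and that of $a^*(s)$ at $s'$ are both nonnegative. Their sum is
\begin{align*}
\sum_{y=0}^k(s_y-s'_y)\bigl(\ell(a^*(s'),y)-\ell(a^*(s),y)\bigr)&=\sum_{y=1}^k(s_y-s'_y)(p_y(s)-p_y(s'))\\
&\le\tfrac14|z(s)-z(s')|^2,
\end{align*}
where $z(s)=(s_y+p_y(s))_{y=1}^k\in[-1,2]^k$. This sum is at most $t$ if $[s]_{t/(k+1)}=[s']_{t/(k+1)}$. It is also at most $t$ if $z(s)$ and $z(s')$ lie in the same cube of side $2\sqrt{t/k}$, and $O(t^{-k/2})$ such cubes cover the range of $z$. Using the Bayes action of one representative in each cell gives the two bounds. The second partition is a form of Dudley's approximation of convex bodies \cite{Dudley}.

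If $S$ has a density, then $\underline d=\overline d=k$ \cite{Renyi}.
\end{IEEEproof}

\begin{corollary}
Let $(X,Y)$ be a Gaussian pair with a nonsingular joint covariance matrix and a cross-covariance matrix of rank $d$. Then $\kappa=d/4$.
\end{corollary}
\begin{IEEEproof}
After linear changes of coordinates and the removal of irrelevant components, there are $d$ independent pairs $(X_j,Y_j)$ of standard normal variables with correlations $\rho_j\in(0,1)$. Let $\tX_j=(1-t)X_j+\sqrt{2t-t^2}\,Z_j$ with independent standard normal $Z_j$. This changes only the correlations, from $\rho_j$ to $(1-t)\rho_j$. Hence $h=O(t)$, while $I(X;\tX)=\frac d2\log(1/t)+O(1)$. Thus $\overline\kappa\le d/4$.

Replacing each $Y_j$ by its sign cannot increase $\cR$. The posterior of the signs is a bi-Lipschitz image of the vector $(\Pr\{Y_j>0|X_j\})_{j\le d}$, which has a density on $[0,1]^d$. Its information dimension is $d$, so Corollary \ref{cor:multi} gives $\underline\kappa\ge d/4$.
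\end{IEEEproof}

\subsection{Discussion}
Neither $d/4$ nor $d/2$ can be improved as a bound in terms of $d$ alone. For a product of $m$ independent pairs with functions $\cR_i$, we have
\[
\sum_i\cR_i(t)\le\cR(t)\le\sum_i\cR_i(t/m).
\]
The left inequality follows by taking marginal channels, and the right one by taking product channels. Now take $m$ copies of an example from Section V-C, each of dimension $d/m$. The posterior of the product has information dimension $d$. The first example gives $\kappa=d/4$. The second gives $\kappa=d/(2(1+d/m))$, which tends to $d/2$ as $m\to\infty$.

The function $R^*$ is also related to the per-letter criterion of \cite{ALT}. Let $\cX$ be finite. Every test $g:\cX\times\cY\to[0,1]$ is a decision problem with action set $\cX$ and Bayes risk at most $\E g(X,Y)$. The minimax theorem and the converse argument of Theorem \ref{th:dual} therefore give
\[
R^*(\varepsilon)=\min\{I(X;\tX)\mid Y-X-\tX,\ \|P_{XY}-P_{\tX Y}\|\le\varepsilon\}.
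\]
By (\ref{eq:three}), the supremum of this quantity over finite sources with $k+1$ labels is $\frac k2\log(1/\varepsilon)+O(1)$. For the lower bound, take $S$ uniform on a fine grid.

\section{Concluding Remarks}
For memoryless sources with finitely many labels, SRNG remains equivalent to a source coding problem at the leading order, even when the source is continuous. That problem is lossy coding for the hardest decision about the label, at excess risk $n^{-1/2}$. For binary labels we have solved it explicitly. A part of the posterior distribution with local dimension $\alpha$ costs $\frac{\alpha}{2(1+\alpha)}\log n$ nats per sample, and neither vector quantization nor common randomness lowers this coefficient.

Three questions remain open. With more than two labels, we have no closed form for $\kappa$ when the posterior is a general fractal measure. The $o(1)$ accuracy of Theorem \ref{th:gen} is proved only for the Hellinger distance with common randomness. Finally, the direct parts do not cover unbounded divergences, such as the KL divergence.

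\begin{thebibliography}{99}
\bibitem{Han} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{Nomura} R. Nomura, ``Optimum self random number generation rate and its application to rate distortion perception function,'' arXiv:2311.15220, 2023.
\bibitem{KI} M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,'' \emph{Phys. Rev. Lett.}, vol. 87, 017902, 2001.
\bibitem{HG} Y. Hamdi and D. G\"und\"uz, ``Remote channel synthesis,'' arXiv:2507.15757, 2025.
\bibitem{Kuroiwa} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328, 2026.
\bibitem{ALT} A. Anshu, D. Leung, and D. Touchette, ``Incompressibility of classical distributions,'' arXiv:1911.09126, 2019.
\bibitem{Renyi} A. R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 10, 1959.
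\bibitem{KD} T. Kawabata and A. Dembo, ``The rate-distortion dimension of sets and measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 5, 1994.
\bibitem{WV} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{Chen} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, ``On the rate-distortion-perception function,'' arXiv:2204.06049, 2022.
\bibitem{Carter} A. V. Carter, ``Deficiency distance between multinomial and multivariate normal experiments,'' \emph{Ann. Statist.}, vol. 30, no. 3, 2002.
\bibitem{KT} A. Kartowsky and I. Tal, ``Greedy-merge degrading has optimal power-law,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 2, 2019.
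\bibitem{Hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.
\bibitem{BM} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, no. 2, 1965.
\bibitem{MR} H. P. McKean and D. B. Ray, ``Spectral distribution of a differential operator,'' \emph{Duke Math. J.}, vol. 29, 1962.
\bibitem{LeCam} L. Le Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol. 35, no. 4, 1964.
\bibitem{Dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
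\end{thebibliography}
\end{document}
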